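# Contraction Through Noise Beyond Gaussians: The Sharp Rate for Log-Concave Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ambient Diffusion Policy trains on suboptimal data at noise levels where it is close to the target data. Wei et al. justify this for stationary Gaussians: if two laws agree at low frequencies and have a spectral tail $|f|^{-\alpha}$, their KL divergence at noise level $\sigma$ is $O(\sigma^{-4})$. We determine the optimal bound for all wide-sense stationary log-concave laws, for every low-frequency spectrum and uniformly in the horizon. It is the Gaussian bound plus one term, which measures what the visible low frequencies reveal about the masked high ones. When the whole spectrum obeys the power law, the sharp rate is $\sigma^{-4}$ for $\frac12<\alpha\le1$ and $\sigma^{-2-2/\alpha}$ for $\alpha>1$, until the noise exceeds the largest mode. We also recover the Gaussian rate, with explicit constants and at every noise level, for two non-Gaussian classes whose frequency bands may be dependent.

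## 1 Introduction

Noise hides the high frequencies of a trajectory before it hides the low ones. Two datasets that differ only in fine detail should therefore become interchangeable at moderate noise. Wei et al. [1, Theorem 1] prove this for Gaussian data and leave other distributions open.

The Gaussian case is special because its Fourier modes are independent. For other stationary laws they are only uncorrelated. A low frequency that survives the noise can then predict a high frequency nonlinearly, and the prediction can tell the datasets apart. The power spectrum does not record this dependence. We show that, under log-concavity, the spectrum nevertheless determines its worst-case effect.

We prove the following.

- **Contraction.** A horizon-free bound holds for all wide-sense stationary log-concave laws. On Gaussians it gives the theorem of [1] up to a universal constant (Theorem 1).
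- **Optimality.** A matching lower bound holds for every low-frequency spectrum (Theorem 2). It shows a transition at $\alpha=1$ (Corollary 1). Some shape assumption is necessary (Proposition 1).
- **Symmetry.** The Gaussian rate holds under sign symmetry and a fourth-moment bound. It also holds for strictly stationary, strongly log-concave power-law data with $\frac12<\alpha<3$ (Theorem 3).

## 2 Related Work

**Contraction through noise.** Daras et al. [2] prove a total variation bound of order $\mathrm{diameter}/\sigma$ for bounded laws. The closest result to ours is the Gaussian bound of [1], recalled in Section 3.2. Chen and Niles-Weed [3] find the asymptotics of smoothed divergences for a fixed pair as $\sigma\to\infty$. In our regime many modes may stay far above the noise.

**Comparison with pure noise.** Paulin and Whalley [4] bound the divergence between a noisy signal and pure noise by a Poincaré constant or a Stein kernel. Their Stein-kernel bound, combined with [5, Theorem 2.5], gives a Hilbert–Schmidt bound for log-concave signals. This controls the high band on its own. It does not control the dependence between bands, which produces our second term.

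**Log-concave measures.** Our main external input is Letwin's variance bound for quadratic forms [5]; see also Chen and Klartag [6]. With an unspecified constant, which suffices here, it also follows from the proof of the KLS conjecture [7]. We use Eldan's stochastic localization [8], with trace potentials in the style of Lee and Vempala [9] and Guan [10]. The reverse-KL step of Lemma 1 also follows from a convexity theorem of W.-K. Chen [11].

## 3 Background

### 3.1 Problem Setting

Let $X\in\mathbb R^N$ have mean zero. We call $X$ *stationary* if its covariance is circulant (the wide sense), and *strictly stationary* if its law is invariant under cyclic shifts. The two notions agree for Gaussians.

Index the real orthonormal Fourier basis $(e_f)$ by integers $-N/2<f\le N/2$, with cosines for $f\ge0$ and sines for $f<0$. The coordinates $X_f$ of a stationary vector are uncorrelated. Their variances $S(f)=S(-f)$ form the power spectrum. Fix an integer $1\le f^\star<\lfloor N/2\rfloor$ and define the two bands
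$$U=(X_f)_{|f|\le f^\star},\qquad V=(X_f)_{|f|>f^\star}.$$

Throughout, $C>0$, $\alpha>\frac12$, and $p,q$ are zero-mean stationary laws satisfying:

- **(A1)** $U$ has the same law under $p$ and $q$. Its spectrum is denoted $S$.
- **(A2)** $S_p(f),S_q(f)\le C|f|^{-\alpha}$ for $|f|>f^\star$.

For Gaussians these are the hypotheses of [1]. Write $p_\sigma=p*\mathcal N(0,\sigma^2I)$, and set
$$\lambda=C(f^\star)^{-\alpha},\qquad \varepsilon=\lambda/\sigma^2 .$$
Thus $\varepsilon$ is the signal-to-noise ratio at the cutoff.

> **Problem Statement:** How large can $\mathrm d_{\rm KL}(p_\sigma\|q_\sigma)$ be, given $S$, $C$, $\alpha$, $f^\star$ and $\sigma$?

### 3.2 The Gaussian Bound

For Gaussian $p,q$ and $\varepsilon\le1$, Theorem 1 of [1] reads
$$\mathrm d_{\rm KL}(p_\sigma\|q_\sigma)\le\frac{4C^2}{(2\alpha-1)\sigma^4(f^\star)^{2\alpha-1}}=\frac{4f^\star\varepsilon^2}{2\alpha-1}.\tag{1}$$
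Our answer involves two quantities:
$$G=\sum_{|f|>f^\star}\frac{C^2|f|^{-2\alpha}}{\sigma^4}\le\frac{2f^\star\varepsilon^2}{2\alpha-1},\qquad D=\sum_{|f|\le f^\star}\Big(\frac{S(f)}{S(f)+\sigma^2}\Big)^2 .$$
The first is the Gaussian rate. The second is a sum of squared Wiener gains, and it counts the low modes that are visible through the noise.

## 4 Theoretical Results

All proofs are in Appendix A. By Pinsker's inequality, each KL bound $B$ gives $\mathrm d_{\rm TV}(p_\sigma,q_\sigma)\le\sqrt{B/2}$.

### 4.1 Contraction for Log-Concave Data

Let $I_p$ and $I_q$ be the mutual information between $U$ and $V$ under $p$ and $q$.

**Theorem 1 (Log-concavity implies fast contraction).** *There is a universal constant $K$ such that, if $p,q$ are log-concave and $\varepsilon\le1$, then*
$$\boxed{\ \mathrm d_{\rm KL}(p_\sigma\|q_\sigma)\le K\big(G+\varepsilon\min\{D,\ I_p+I_q\}\big).\ }$$

For Gaussians $I_p=I_q=0$, and we recover (1) up to the constant. In general, each visible low mode costs at most $O(\varepsilon)$. This holds however large its variance is and however many high modes depend on it.

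### 4.2 Optimality

**Theorem 2 (Both terms are necessary).** *Let $N\ge4f^\star+3$ and $\varepsilon\le1$. For every positive even $S$ on $\{|f|\le f^\star\}$ there are stationary log-concave $p,q$ satisfying (A1)–(A2), with low-frequency spectrum $S$, such that*
$$\boxed{\ \mathrm d_{\rm KL}(p_\sigma\|q_\sigma)\ge c\,3^{-\alpha}\,(G+\varepsilon D),\ }$$
*where $c>0$ is universal. If the sum defining $D$ is restricted to $f^\star/2<|f|\le f^\star$, the laws can be taken strictly stationary.*

In particular, (1) fails for strictly stationary log-concave laws, whatever constant replaces $4$. Taking $S$ large gives a divergence of order $f^\star\varepsilon$. A power law on the low band improves this rate.

**Corollary 1 (A transition at $\alpha=1$).** *In Theorem 1, suppose also that $S(f)\le C\max(1,|f|)^{-\alpha}$ for $|f|\le f^\star$. Then*
$$\boxed{\ \mathrm d_{\rm KL}(p_\sigma\|q_\sigma)\le K_\alpha\,f^\star\,\varepsilon^{\min\{2,\ 1+1/\alpha\}}.\ }$$
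*When $\sigma^2\le C$ and $N\ge4f^\star+3$, this is optimal up to a factor depending only on $\alpha$.*

For example, take $\alpha=2$ and $f^\star$ large. The noise variance that guarantees a fixed small divergence has order $C(f^\star)^{-4/3}$ for log-concave data. For Gaussian data it has order $C(f^\star)^{-3/2}$.

Without a shape assumption, the standard coupling bound cannot be improved.

**Proposition 1 (The spectrum alone is not enough).** *Over all stationary pairs satisfying (A1)–(A2), with $S$ unrestricted,*
$$\sup\ \mathrm d_{\rm KL}(p_\sigma\|q_\sigma)=\frac2{\sigma^2}\sum_{|f|>f^\star}C|f|^{-\alpha}.$$
*For $\alpha\le1$ this diverges as $N\to\infty$.*

### 4.3 Symmetry Restores the Gaussian Rate

**Theorem 3 (Symmetry implies the Gaussian rate).** *Both statements hold for every $\sigma>0$.*

*(a) Suppose $p$ and $q$ are invariant under changing the sign of any one coordinate of $V$. Suppose both satisfy $\mathbb EX_f^4\le\kappa C^2|f|^{-2\alpha}$ for $|f|>f^\star$. Then*
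$$\boxed{\ \mathrm d_{\rm KL}(p_\sigma\|q_\sigma)\le\frac{\kappa G}2\le\frac{\kappa f^\star\varepsilon^2}{2\alpha-1}.\ }$$

*(b) Suppose $p$ and $q$ are strictly stationary. Suppose each has a density $\exp\big(-\sum_{|f|>f^\star}|f|^\alpha x_f^2/(2C)-\psi(x)\big)$ for some convex $\psi:\mathbb R^N\to\mathbb R\cup\{\infty\}$. Then*
$$\boxed{\ \mathrm d_{\rm KL}(p_\sigma\|q_\sigma)\le G+28\,\varepsilon\sum_{|f|\le f^\star}\Big(\frac f{f^\star}\Big)^2\frac{S(f)}{\sigma^2}.\ }$$
*If also $\alpha<3$ and $S(f)\le C|f|^{-\alpha}$ for $1\le|f|\le f^\star$, the right side is at most*
$$\Big(\frac2{2\alpha-1}+56\max\Big\{1,\frac1{3-\alpha}\Big\}\Big)f^\star\varepsilon^2 .$$

Part (a) needs no log-concavity. Gaussians satisfy it with $\kappa=3$, so it implies (1) with a smaller constant and no condition on $\varepsilon$. The range in part (b) contains all the exponents measured in [1], which lie between $1.47$ and $2.27$.

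## 5 Limitations and Future Work

We have not optimized the constant in Theorem 1, and its input (F1) below comes from recent preprints. For $\alpha>1$, the examples that make Corollary 1 sharp are stationary only in the wide sense. Theorem 3(b) shows that strict stationarity can improve the rate. We do not know the exact rate for all strictly stationary log-concave laws with a full power-law spectrum and $\alpha>1$. We also do not address the locality theorem of [1].

## 6 Conclusion

For log-concave data, the worst-case divergence after adding noise has order $G+\varepsilon D$. The noise level at which suboptimal data becomes usable therefore depends on the number of visible low modes as well as on the spectral tail. Gaussian models do not show this dependence.

## Appendix A: Proofs

**Preliminaries.** The symbols $\lesssim$ and $\asymp$ hide universal constants. The letter $K$ denotes a universal constant that may change between lines. Matrix norms are Hilbert–Schmidt. We write $\gamma$ for the standard Gaussian law and $Z$ for an independent sample from it. We use four groups of known facts.

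**(F1)** [5, Theorem 1.2] If $X$ is isotropic and log-concave and $M$ is symmetric, then $\operatorname{Var}\langle MX,X\rangle\le8\|M\|^2$.

**(F2)** [12] Under any log-concave law with a density, a nonzero polynomial $Q$ of degree at most two satisfies $\|Q\|_{L^8}\lesssim\|Q\|_{L^2}$ and $\mathbb P(|Q|\le\delta\|Q\|_{L^2})\lesssim\sqrt\delta$.

**(F3)** Marginals of log-concave functions are log-concave (Prékopa). Isotropic log-concave densities in the plane are bounded by a universal constant. If $\pi$ is a log-concave density on $\mathbb R$ with distribution function $F$, then $\pi\circ F^{-1}$ is concave. A density on $\mathbb R$ bounded by $b$ has variance at least $1/(12b^2)$.

**(F4)** Let $\xi$ have a finite second moment, and let $Y_r=r\xi+B_r$ for an independent Brownian motion $B$. Write $\mathbb E_r$ for conditioning on the path up to time $r$, which is equivalent to conditioning on $Y_r$. Put $\Sigma_r=\operatorname{Cov}_r\xi$. Then $W_r=Y_r-\int_0^r\mathbb E_s\xi\,ds$ is a Brownian motion. For square-integrable $g$ with $(g,\xi)$ independent of $B$, the filtering equation is $d\,\mathbb E_rg=\operatorname{Cov}_r(g,\xi)\,dW_r$. Duncan's formula [13] states that $I(\xi;Y_1)=\frac12\int_0^1\mathbb E\operatorname{Tr}\Sigma_r\,dr$.

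For $\xi\sim\mu$, define $\Delta(\mu)=\mathrm d_{\rm KL}(\mu*\gamma\|\gamma)$. This equals $\frac12\mathbb E|\xi|^2-I(\xi;Y_1)$, so (F4) gives
$$\Delta(\mu)=\frac12\int_0^1\mathbb E|\mathbb E_r\xi|^2dr=\frac12|\mathbb E\xi|^2+\frac12\int_0^1(1-r)\,\mathbb E\|\Sigma_r\|^2dr.\tag{2}$$

We need two consequences of (F1). By Cauchy–Schwarz, every centered $s\in L^2$ satisfies
$$\|\mathbb E\,sXX^\top\|^2\le8\,\mathbb Es^2.\tag{3}$$
Next, let $(u_i),(v_j),(w_k)$ be three families of centered linear functionals of one log-concave vector, each orthonormal in $L^2$. By (3), the array $\sum_k(\mathbb Eu_iv_jw_k)^2$ has row and column sums at most $8$. Cauchy–Schwarz then gives, for nonnegative vectors $x,y$,
$$\sum_{i,j,k}x_iy_j(\mathbb Eu_iv_jw_k)^2\le8|x||y|.\tag{4}$$

All Itô processes whose drift we integrate are nonnegative. The resulting upper bounds on expectations follow by stopping and Fatou's lemma.

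### A.1 Reduction to One Distribution

**Lemma 1.** *For laws $\mu,\nu$ with finite second moments, and with $m_\mu$ the mean of $\mu$,*
$$\mathrm d_{\rm KL}(\mu*\gamma\|\nu*\gamma)\le\Delta(\mu)+\Delta(\nu)+|m_\mu|\sqrt{2\Delta(\nu)}\le2\Delta(\mu)+2\Delta(\nu).$$

*Proof.* The log-density of $\nu*\gamma$ relative to $\gamma$ is
$$L(y)=\log\int e^{\langle y,v\rangle-|v|^2/2}\,d\nu(v).$$
It is convex and at most $|y|^2/2$, so the expectations below are finite.

Apply (F4) with $\xi\sim\nu$. Since $\nabla L(Y_1)=\mathbb E_1\xi$, convexity and the martingale property give
$$\mathbb EL(Y_1)-\mathbb EL(W_1)\le\mathbb E\Big\langle\mathbb E_1\xi,\int_0^1\mathbb E_r\xi\,dr\Big\rangle=2\Delta(\nu).$$
Also $\mathbb EL(Y_1)=\Delta(\nu)$. Hence the convex function $F(x)=\mathbb EL(x+Z)$ satisfies $F(0)\ge-\Delta(\nu)$.

We have $|x|^2/2-F(x)=\mathrm d_{\rm KL}(\mathcal N(x,I)\|\nu*\gamma)\ge0$. For a subgradient $b$ of $F$ at $0$, this yields $F(0)+|b|^2\le F(b)\le|b|^2/2$. Thus $|b|^2\le2\Delta(\nu)$. Finally,
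$$\mathrm d_{\rm KL}(\mu*\gamma\|\nu*\gamma)=\Delta(\mu)-\int F\,d\mu\le\Delta(\mu)-F(0)-\langle b,m_\mu\rangle .$$
This proves the first inequality. The second follows from $|m_\mu|^2\le2\Delta(\mu)$. ∎

Let $Y=U/\sigma+Z$ be the rescaled noisy low band. Define the *masking error*
$$\mathcal M(p)=\mathbb E\,\Delta\big(\mathrm{Law}_p(V/\sigma\mid Y)\big).$$
By (A1), $Y$ has the same law under $p$ and $q$. The chain rule and Lemma 1 give
$$\mathrm d_{\rm KL}(p_\sigma\|q_\sigma)\le2\mathcal M(p)+2\mathcal M(q).\tag{5}$$
If $\mathbb E_p[V\mid Y]=0$, both factors $2$ can be dropped.

### A.2 A Potential for the High Band

We will reveal $Y$ in stages and track the conditional mean and covariance of $V$. The potential grows only linearly in large eigenvalues, so no operator-norm bound on the conditional covariance is needed.

For $0<\varepsilon\le1$, define $\varphi=\varphi_\varepsilon$ on $[0,\infty)$ by $\varphi(0)=\varphi'(0)=0$ and
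$$\varphi''(x)=c_\varepsilon\big(\varepsilon+(x-1)_+^2\big)(3-x)_+,\qquad c_\varepsilon=\big(\tfrac92\varepsilon+\tfrac43\big)^{-1}\in\big[\tfrac16,\tfrac34\big].$$
Then $0\le\varphi'\le1$, and $\varphi'=1$ on $[3,\infty)$. Integration gives
$$\varphi(x)\asymp\varepsilon x^2+(x-1)_+^4\quad(x\le6),\qquad x/2\le\varphi(x)\le x\quad(x\ge6).\tag{6}$$
In particular, $\min(\varepsilon x^2,x)\lesssim\varphi(x)$.

Let $\varphi'[a,b]$ be the divided difference of $\varphi'$, equal to $\varphi''(a)$ when $a=b$. For $a\ge b>0$,
$$ab\,\varphi'[a,b]\lesssim\min\{1,\sqrt{\varphi(a)}\}.\tag{7}$$
Indeed, for $a\le6$ the left side is $\lesssim a^2(\varepsilon+(a-1)_+^2)$, and (6) applies. For $a>6$ it vanishes unless $b<3$, and then it is at most $3a/(a-3)\le6$.

For a random vector $\zeta$, put
$$\Phi(\zeta)=|\mathbb E\zeta|^2+\operatorname{Tr}\varphi(\operatorname{Cov}\zeta).$$
We write $\Phi(\zeta\mid\cdot)$ for the same functional of a conditional law.

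Now let $(\xi,\zeta)$ be log-concave, with each of $\xi,\zeta$ having a density; $\xi=\zeta$ is allowed. Run the process (F4). Its posteriors are log-concave. Let bars denote centering under $\mathbb E_r$, and set
$$m=\mathbb E_r\zeta,\qquad A=\operatorname{Cov}_r\zeta,\qquad\Gamma=\operatorname{Cov}_r(\zeta,\xi),\qquad\tilde\zeta=A^{-1/2}\bar\zeta .$$
The filtering equation gives $dm=\Gamma\,dW$ and
$$dA=\sum_k\mathbb E_r[\bar\xi_k\bar\zeta\bar\zeta^\top]\,dW_k-\Gamma\Gamma^\top dr,\qquad d\Gamma=\sum_k\mathbb E_r[\bar\xi_k\bar\zeta\bar\xi^\top]\,dW_k-\Gamma\Sigma_r\,dr.\tag{8}$$
Work in an eigenbasis of $A$, with eigenvalues $a_i$. By the second-derivative formula for trace functions, $\operatorname{Tr}\varphi(A)$ has drift $-\operatorname{Tr}(\varphi'(A)\Gamma\Gamma^\top)+J$, where
$$J=\frac12\sum_{i,j,k}a_ia_j\,\varphi'[a_i,a_j]\,\big(\mathbb E_r\bar\xi_k\tilde\zeta_i\tilde\zeta_j\big)^2 .$$
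The sum over $k$ is rotation invariant, so we may take it in an eigenbasis of $\Sigma_r$. Use (7) and the symmetry in $i,j$. Then apply (4), with weights $\sqrt{\varphi(a_i)}$ and the eigenvalues of $\Sigma_r$. This gives
$$J\lesssim\sqrt{\operatorname{Tr}\varphi(A)}\ \|\Sigma_r\|.\tag{9}$$

**Lemma 2.** *Let $\xi\sim\mu$ be log-concave with a density, and let $s_i$ be its covariance eigenvalues. Then*
$$\int_0^1\mathbb E\|\Sigma_r\|^2dr\lesssim\sum_i\min(s_i^2,s_i),\qquad\Delta(\mu)\lesssim|\mathbb E\xi|^2+\sum_i\min(s_i^2,s_i).$$

*Proof.* By (2) it suffices to prove the first bound, for which we may center $\xi$. Take $\zeta=\xi$ and $\varphi=\varphi_1$. The process $\Theta=\operatorname{Tr}\varphi(\Sigma_r)+|m|^2/2$ has drift
$$\operatorname{Tr}\big[(I-\varphi'(\Sigma_r))\Sigma_r^2\big]-\tfrac12\|\Sigma_r\|^2+J .$$
The first term is $\lesssim\Theta$, since $(1-\varphi'(x))x^2\le x^2\mathbf 1_{x\le3}\lesssim\varphi_1(x)$. By (9), $J\le\frac12\|\Sigma_r\|^2+K\Theta$. Hence $e^{-Kr}\Theta_r$ is a supermartingale for a suitable $K$. It follows that
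$$\int_0^1\mathbb E\|\Sigma_r\|^2dr=\mathbb E|m_1|^2\lesssim\Theta_0\lesssim\sum_i\min(s_i^2,s_i).\qquad∎$$

### A.3 Revealing the Modes Below the Noise

**Lemma 3.** *Let $(\xi,\zeta)$ be centered and log-concave with a density. Then*
$$\mathbb E\,\Phi(\zeta\mid\xi+Z)\le\Phi(\zeta)+K\,I(\xi;\zeta).\tag{10}$$
*If $\xi$ and $\zeta$ are uncorrelated, then also*
$$\mathbb E\,\Phi(\zeta\mid\xi+Z)\lesssim\Phi(\zeta)+\|\operatorname{Cov}\xi\|^2.\tag{11}$$

*Proof.* Put $\Phi_r=\Phi(\zeta\mid Y_r)$, $M=\Gamma^\top A^{-1}\Gamma$ and $R=\operatorname{Tr}M$. Since $1-\varphi'(x)\le3/x$, the drift of $\Phi_r$ satisfies
$$\operatorname{Tr}\big[(I-\varphi'(A))\Gamma\Gamma^\top\big]+J\le3R+J.\tag{12}$$

*Proof of (10).* Let $s_k=\mathbb E_r[\bar\xi_k\mid\zeta]$. Bessel's inequality gives
$$R=\sum_k|\mathbb E_rs_k\tilde\zeta|^2\le\sum_k\mathbb E_rs_k^2 .$$
By (3) and (7), also $J\lesssim\sum_k\mathbb E_rs_k^2$. The expectation of this sum is
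$$\mathbb E\operatorname{Tr}\operatorname{Cov}(\xi\mid Y_r)-\mathbb E\operatorname{Tr}\operatorname{Cov}(\xi\mid Y_r,\zeta).$$
By Duncan's formula, its integral over $[0,1]$ equals
$$2I(\xi;Y_1)-2I(\xi;Y_1\mid\zeta)=2I(\zeta;Y_1)\le2I(\xi;\zeta).$$
Integrating (12) proves (10).

*Proof of (11).* Now $R_0=0$, and we bound the growth of $R$. The second derivative of $(A,\Gamma)\mapsto\operatorname{Tr}\Gamma^\top A^{-1}\Gamma$ in direction $(H,E)$ is $2\|A^{-1/2}(E-HA^{-1}\Gamma)\|^2$. By (8), the drift of $R$ is therefore
$$-2\operatorname{Tr}(M\Sigma_r)+\operatorname{Tr}M^2+\sum_k\big\|\mathbb E_r[\bar\xi_k\,\tilde\zeta\,\xi_\circ^\top]\big\|^2,\qquad\xi_\circ=\bar\xi-\Gamma^\top A^{-1}\bar\zeta .$$
The residual $\xi_\circ$ has covariance $\Sigma_r-M$, so $0\preceq M\preceq\Sigma_r$. Hence the first two terms have a nonpositive sum. By (4), the third is at most $8\|\Sigma_r\|\,\|\Sigma_r-M\|\le8\|\Sigma_r\|^2$.

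Set $T=\int_0^1\mathbb E\|\Sigma_r\|^2dr$. We have shown that $\mathbb ER_r\le8T$ for $r\le1$. Let $\Phi^*=\sup_{r\le1}\mathbb E\Phi_r$, which is at most $\mathbb E|\zeta|^2<\infty$. Integrating (12), with (9) and Cauchy–Schwarz, gives
$$\Phi^*\le\Phi_0+24T+K\sqrt{\Phi^*T}.$$
Thus $\Phi^*\lesssim\Phi_0+T$. Finally, $T\lesssim\|\operatorname{Cov}\xi\|^2$ by Lemma 2. ∎

### A.4 Revealing the Modes Above the Noise

For a mode of large variance, (11) is too weak. We show instead that revealing any one coordinate has bounded cost.

**Lemma 4.** *If $(u,\zeta)\in\mathbb R\times\mathbb R^n$ is isotropic and log-concave, then $-\mathbb E\log\det\operatorname{Cov}(\zeta\mid u)\le K$.*

*Proof.* Let $\pi$ and $F$ be the density and distribution function of $u$. Fix $t$ in the interior of the support, and put $\beta=\min\{F(t),1-F(t)\}$. Let $m(t)$ and $A(t)$ be the conditional mean and covariance of $\zeta$ given $u=t$. Concavity of $\pi\circ F^{-1}$ gives
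$$\pi(t)\ge\beta\sup\pi\gtrsim\beta,\qquad\frac12\le\frac{\pi(t')}{\pi(t)}\le\frac32\quad\text{if }|F(t')-F(t)|\le\frac\beta2.\tag{13}$$

*Step 1: convex quadratics on a section.* Let $Q$ be a nonzero convex polynomial of degree at most two. We claim that
$$\mathbb E[Q(\zeta)^2\mid u=t]^{1/2}\lesssim\beta^{-1/8}\,\mathbb E[Q(\zeta)^2]^{1/2}.\tag{14}$$
Take $L=(100/\beta)^{1/8}\|Q(\zeta)\|_{L^8}$, so that $\mathbb P(|Q|>L)\le\beta/100$. Since $Q$ is convex, Prékopa's theorem shows that
$$g(t',\ell)=\pi(t')\,\mathbb P(Q\le\ell\mid u=t')$$
is jointly log-concave in $(t',\ell)$.

Each of the two intervals $\{t':\pm(F(t')-F(t))\in[\beta/4,\beta/2]\}$ has probability $\beta/4$. Each therefore contains a point $t_\pm$ with $\mathbb P(Q\le L\mid u=t_\pm)\ge\frac12$. By (13), $g(t_\pm,L)\ge\pi(t)/4$. Log-concavity then gives $g(t,L)\ge\pi(t)/4$.

Suppose that $g(t,-4L)\ge\pi(t)/8$. Interpolating with the point $(t_+,L)$, and using monotonicity in $\ell$, gives $g(t',-\frac32L)\ge\pi(t)/8$ for all $t'\in[t,(t+t_+)/2]$. By (13), this interval has length at least $\beta/(12\pi(t))$. Integrating over it gives $\mathbb P(Q\le-\frac32L)\ge\beta/96$, a contradiction.

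Hence $\mathbb P(|Q|\le4L\mid u=t)\ge\frac18$. The small-ball bound in (F2), applied to the conditional law, shows that the left side of (14) is $\lesssim L$. The moment bound in (F2) now proves (14).

*Step 2: the conditional covariance.* Applying (14) to linear functions gives $|m(t)|\lesssim\beta^{-1/8}$. Next take $Q(v)=\langle Mv,v\rangle-\operatorname{Tr}M$ with $M\succeq0$ and $\|M\|=1$. By (F1) and (14),
$$\big|\operatorname{Tr}M\big(A(t)+m(t)m(t)^\top-I\big)\big|\lesssim\beta^{-1/8}.$$
Splitting a symmetric test matrix into positive and negative parts gives $\|A(t)-I\|\lesssim\beta^{-1/4}$.

For a unit vector $\theta$, the pair $(u,\langle\theta,\zeta\rangle)$ has a density bounded by a universal constant. By (13), the conditional density of $\langle\theta,\zeta\rangle$ is then $\lesssim1/\beta$. By (F3), every eigenvalue of $A(t)$ is $\gtrsim\beta^2$.

*Step 3: averaging.* For $x\gtrsim\beta^2$ we have $-\log x\le1-x+K\log(e/\beta)(x-1)^2$. Also $\mathbb E\operatorname{Tr}(I-A(u))=\mathbb E|m(u)|^2$. Therefore
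$$-\mathbb E\log\det A(u)\lesssim\mathbb E\big[\beta^{-1/4}+\beta^{-1/2}\log(e/\beta)\big].$$
Here $\beta$ is evaluated at $t=u$, so it is uniform on $(0,\frac12)$. The right side is a finite universal constant. ∎

**Lemma 5.** *If $(u,\zeta)$ is log-concave with a density and $u$ is scalar, then $\mathbb E\,\Phi(\zeta\mid u)\le\Phi(\zeta)+K$.*

*Proof.* Let $\eta(x)=x-\varphi(x)$. It is nondecreasing, with values in $[0,3]$. Since $\Phi(\zeta)=\mathbb E|\zeta|^2-\operatorname{Tr}\eta(\operatorname{Cov}\zeta)$, we must bound
$$\operatorname{Tr}\eta(\operatorname{Cov}\zeta)-\mathbb E\operatorname{Tr}\eta(A(u)),\qquad A(u)=\operatorname{Cov}(\zeta\mid u).$$

Let $\zeta_\circ$ be the residual of $\zeta$ after affine regression on $u$, and let $A_\circ$ be its covariance. Then $\operatorname{Cov}\zeta-A_\circ$ is positive semidefinite of rank at most one. Eigenvalue interlacing gives
$$\operatorname{Tr}\eta(\operatorname{Cov}\zeta)-\operatorname{Tr}\eta(A_\circ)\le3 .$$

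Both $\eta'$ and $\eta''$ are uniformly bounded and vanish beyond $3$. So $\chi(x)=\eta(x)-\ell\log x$ is convex and nonincreasing for a universal $\ell$. We have $A(u)=\operatorname{Cov}(\zeta_\circ\mid u)$, and thus $\mathbb EA(u)\preceq A_\circ$. Convexity and monotonicity of trace functions give $\mathbb E\operatorname{Tr}\chi(A(u))\ge\operatorname{Tr}\chi(A_\circ)$. That is,
$$\operatorname{Tr}\eta(A_\circ)-\mathbb E\operatorname{Tr}\eta(A(u))\le\ell\big(\log\det A_\circ-\mathbb E\log\det A(u)\big).$$
After standardizing $u$, the vector $(u,A_\circ^{-1/2}\zeta_\circ)$ is isotropic. Lemma 4 bounds the right side. ∎

### A.5 Log-Concavity Implies Fast Contraction

*Proof of Theorem 1.* First assume that $p$ and $q$ have densities. Work under $p$, and put $\zeta=V/\sqrt\lambda$. By (A2), $\operatorname{Cov}\zeta\preceq I$. Hence (6) gives
$$\Phi(\zeta)\lesssim\varepsilon\|\operatorname{Cov}\zeta\|^2\le G/\varepsilon .$$

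We reveal $Y$ in two stages. First reveal all coordinates with $S(f)\le\sigma^2$. The corresponding modes are uncorrelated with $\zeta$, so (11) applies. Then reveal the remaining coordinates of $Y$ one at a time. The vector $(Y,\zeta)$ is log-concave with a density, so Lemma 5 applies conditionally at each step. We obtain
$$\mathbb E\,\Phi(\zeta\mid Y)\lesssim\frac G\varepsilon+\sum_{|f|\le f^\star}\min\Big\{1,\frac{S(f)^2}{\sigma^4}\Big\}\le\frac G\varepsilon+4D .$$
Alternatively, (10) with $\xi=U/\sigma$ gives $\mathbb E\,\Phi(\zeta\mid Y)\lesssim G/\varepsilon+I_p$.

Let $m$ and $a_i$ be the mean and covariance eigenvalues of $\zeta$ given $Y$. Apply Lemma 2 to the conditional law of $V/\sigma=\sqrt\varepsilon\,\zeta$. This gives
$$\mathcal M(p)\lesssim\varepsilon\,\mathbb E\Big[|m|^2+\sum_i\min(\varepsilon a_i^2,a_i)\Big]\lesssim\varepsilon\,\mathbb E\,\Phi(\zeta\mid Y)\lesssim G+\varepsilon\min\{D,I_p\}.$$
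The same bound holds for $q$, and (5) proves the theorem in this case.

In general, convolve both laws with $\mathcal N(0,\delta I)$. Replace $C$ by $C_\delta=C+\delta N^\alpha$ and $\sigma^2$ by $\sigma^2C_\delta/C$. The hypotheses persist, $\varepsilon$ and $G$ are unchanged, and $I_p,I_q$ do not increase. Let $\delta\to0$, using continuity of $D$ and weak lower semicontinuity of KL. ∎

### A.6 Optimality

*Proof of Theorem 2.* It suffices to attain each of the two terms with a separate pair of laws. Let $q$ be the stationary Gaussian with spectrum $S$ on the low band and $C|f|^{-\alpha}$ on the high band.

*The first term.* Let $q'$ be obtained from $q$ by setting $V=0$, and put $x_f=C|f|^{-\alpha}/\sigma^2\le1$. Then
$$\mathrm d_{\rm KL}(q_\sigma\|q'_\sigma)=\frac12\sum_{|f|>f^\star}\big(x_f-\log(1+x_f)\big)\ge G/8 .$$

*The second term.* For independent standard Gaussians $x,y$, let $g(x,y)=(\cos x-e^{-1/2})\sin y$. It has four properties.

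1. It is bounded, together with its first two derivatives.
2. $\mathbb E[g\mid x]=\mathbb E[g\mid y]=0$.
3. It is even in $x$.
4. Its Hermite component $g_{2,1}$, of degree two in $x$ and one in $y$, is nonzero.

By property 1, there is a universal $\delta>0$ such that $|\delta g|\le\frac12$ and $(1+\delta g)\,\gamma\otimes\gamma$ is log-concave. By properties 2 and 3, this is a probability law with uncorrelated standard Gaussian marginals.

Scale the two coordinates to variances $s,s'$ and add noise of variance $\sigma^2$. Put $w=s/(s+\sigma^2)$ and $w'=s'/(s'+\sigma^2)$. Relative to the noisy Gaussian product, the noisy law has density $1+\delta\hat g$. Here $\hat g$ is the Gaussian conditional expectation of $g$ given the noisy coordinates.

By Mehler's formula, this conditional expectation multiplies the Hermite component of bidegree $(i,j)$ by $w^{i/2}w'^{j/2}$. Also $(1+z)\log(1+z)\ge z+z^2/3$ for $|z|\le\frac12$. The divergence of the pair is therefore at least
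$$\frac{\delta^2}3\,\mathbb E\hat g^2\ge\frac{\delta^2}3\|g_{2,1}\|_{L^2}^2\,w^2w'.\tag{15}$$

Match the $2f^\star+1$ low coordinates with distinct high coordinates satisfying $|f|\le2f^\star+1$. Define $p$ from $q$ by perturbing each matched pair as above, independently. Then $p$ is log-concave. It has the same covariance and the same low-band law as $q$. Each pair has $w'\ge3^{-\alpha}\varepsilon/2$. Summing (15) gives $\mathrm d_{\rm KL}(p_\sigma\|q_\sigma)\gtrsim3^{-\alpha}\varepsilon D$.

*Strict stationarity.* Identify each plane $(X_f,X_{-f})$ with $\mathbb C$. Match frequency $f$ with $2f$ for $f^\star/2<f\le f^\star$, and use
$$g(x,y)=\operatorname{Re}(x^2\bar y)\,e^{-|x|^2-|y|^2},\qquad x,y\in\mathbb C .$$
Properties 1–4 still hold. For the last, $\operatorname{Re}(x^2\bar y)$ is a Hermite polynomial of bidegree $(2,1)$ whose inner product with $g$ is positive. A cyclic shift acts on a matched pair by $(x,y)\mapsto(e^{i\theta}x,e^{2i\theta}y)$, which preserves $g$. So $p$ is strictly stationary, and (15) applies as before. ∎

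*Proof of Corollary 1.* Put $f_\sigma=(C/\sigma^2)^{1/\alpha}=f^\star\varepsilon^{1/\alpha}$. Comparison with an integral gives
$$D\le3\int_0^\infty\min\{1,(f_\sigma/x)^{2\alpha}\}\,dx=\frac{6\alpha}{2\alpha-1}f_\sigma ,$$
and Theorem 1 yields the upper bound.

For optimality, take $S(f)=C\max(1,|f|)^{-\alpha}$. If $\sigma^2\le C$, then $1\le f_\sigma\le f^\star$. Every $|f|\le f_\sigma$ then has Wiener gain at least $\frac12$, so $D\ge f_\sigma/4$. The frequencies $f^\star<|f|\le2f^\star$ give $G\ge4^{-\alpha}f^\star\varepsilon^2$. Apply Theorem 2. ∎

*Proof of Proposition 1.* Let $v$ have coordinates $\sqrt{C|f|^{-\alpha}}$ on the high band and zero on the low band.

For the upper bound, couple $p$ and $q$ with a common $U$ and with high bands $V,V'$. Joint convexity of KL gives
$$\mathrm d_{\rm KL}(p_\sigma\|q_\sigma)\le\frac{\mathbb E|V-V'|^2}{2\sigma^2}\le\frac{2|v|^2}{\sigma^2}.$$

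For the lower bound, let $p$ and $q$ be uniformly random cyclic shifts of $be_1+v$ and $be_1-v$. These laws are centered and strictly stationary, and they satisfy (A1)–(A2). As $b\to\infty$, the shift can be recovered from the noisy low band with probability tending to one. Undo the estimated shift on the noisy high band. The resulting laws converge to $\mathcal N(\pm v,\sigma^2I)$ on that band. Data processing and lower semicontinuity give $\liminf\mathrm d_{\rm KL}(p_\sigma\|q_\sigma)\ge2|v|^2/\sigma^2$. ∎

### A.7 Symmetry Implies the Gaussian Rate

*Proof of Theorem 3(a).* If $\mu$ is uniform on $\{\pm b\}$, all its posterior variances are at most $b^2$. So (2) gives $\Delta(\mu)\le b^4/4$.

Given $U$ and the absolute values of the coordinates of $V$, the signs are independent and uniform. The functional $\Delta$ is convex, and it is additive over products. Hence
$$\mathcal M(p)\le\sum_{|f|>f^\star}\frac{\mathbb EX_f^4}{4\sigma^4}\le\frac{\kappa G}4,$$
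and likewise for $q$. Since $\mathbb E_p[V\mid Y]=0$, we may use (5) without the factors $2$. ∎

*Proof of Theorem 3(b).* Work under $p$. Let $\Lambda=\operatorname{diag}(C|f|^{-\alpha})_{|f|>f^\star}$. Let $\mu_y$ be the law of $V$ given $Y=y$, and let $m(y)$ be its mean.

By Prékopa's theorem, $\mu_y$ has a log-concave density relative to $\mathcal N(0,\Lambda)$. So do its exponential tilts and its Gaussian posteriors. By the Brascamp–Lieb inequality [14], all these laws have covariance at most $\Lambda$. From (2) we get
$$\mathcal M(p)\le\frac{\mathbb E|m(Y)|^2}{2\sigma^2}+\frac G4.\tag{16}$$
The covariance bound also shows that the log-Laplace transform of $\mu_y$ has Hessian at most $\lambda I$. By the variational formula for KL, every law $\nu$ with mean $m_\nu$ satisfies
$$|m_\nu-m(y)|^2\le2\lambda\,\mathrm d_{\rm KL}(\nu\|\mu_y).\tag{17}$$

To bound $m(Y)$, we use that a short shift barely moves the lowest modes but changes the phase of the high band. Let $\tau$ be the cyclic shift by $h$. By strict stationarity, $(Y,\tau V)$ has the law of $(\tau^{-1}U/\sigma+Z,V)$. Joint convexity of KL gives
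$$\mathrm d_{\rm KL}\big((Y,\tau V)\,\|\,(Y,V)\big)\le\frac{\mathbb E|\tau U-U|^2}{2\sigma^2}.$$
Both pairs have the same first marginal. The chain rule and (17) therefore yield
$$\mathbb E|\tau m(Y)-m(Y)|^2\le\varepsilon\,\mathbb E|\tau U-U|^2.\tag{18}$$

For every vector $x$, we have $|\tau x-x|^2=\sum_f|e^{2\pi ifh/N}-1|^2x_f^2$. Let $n$ be the least odd integer with $n\ge N/f^\star$, so that $n\le2N/f^\star$. Choose $h$ uniformly among the $n$ consecutive integers centered at zero.

- For $|f|>f^\star$, we have $|\mathbb E_he^{2\pi ifh/N}|\le1/(n|\sin(\pi f/N)|)\le\frac12$. Thus $\mathbb E_h|e^{2\pi ifh/N}-1|^2\ge1$.
- For every $f$, we have $\mathbb E_h|e^{2\pi ifh/N}-1|^2\le(2\pi f/N)^2n^2/12\le14(f/f^\star)^2$.

Averaging (18) over $h$ gives
$$\mathbb E|m(Y)|^2\le14\,\varepsilon\sum_{|f|\le f^\star}(f/f^\star)^2S(f).$$
Insert this in (16), repeat for $q$, and apply (5). This proves the boxed bound. The final assertion follows from
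$$\sum_{f=1}^{f^\star}(f/f^\star)^{2-\alpha}\le f^\star\max\Big\{1,\frac1{3-\alpha}\Big\}\qquad(\alpha<3).\qquad∎$$
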